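# Viscosity Explicit Midpoint Methods without Fixed Points or Contractions in Hyperbolic Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity explicit midpoint method is usually studied for a nonexpansive mapping $T$ with a fixed point and a contraction $f$. We remove both hypotheses in negative curvature, assuming that the viscosity weights vanish and are not summable and that the midpoint parameters satisfy an averaging condition. In a Gromov hyperbolic Hadamard space, if $T$ has no fixed point and $f$ is nonexpansive, the iterates converge to a boundary point depending only on $T$. In a complete CAT($\kappa$) space with $\kappa<0$, the method converges for every pair of nonexpansive mappings: in the $\Delta$-sense to a common fixed point, strongly to the solution of a variational inequality, or to a boundary point. These results need no compactness. Among proper cocompact Hadamard spaces, convergence in the space or to its boundary for all nonexpansive $T$, all contractions $f$ and all admissible parameters characterizes Gromov hyperbolicity. An application to equilibrium problems is included.

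*Keywords:* viscosity approximation, explicit midpoint rule, Hadamard space, Gromov hyperbolicity, Denjoy–Wolff theorem.

## 1. Introduction

The explicit midpoint rule for the initial value problem $y'=\Phi(y)$, $y(0)=y_0$, makes an Euler prediction and then evaluates $\Phi$ halfway to it:
$$\tilde y_{n+1}=y_n+h\Phi(y_n),\qquad y_{n+1}=y_n+h\Phi\Big(\frac{y_n+\tilde y_{n+1}}2\Big).$$
Its implicit counterpart was adapted to nonexpansive mappings in Hilbert spaces by Alghamdi et al. [1], and Xu et al. [25] obtained strong convergence by adding a viscosity term. Marino et al. [15] treated the explicit rule.

Preechasilp [19] carried the explicit method to a closed convex subset $C$ of a Hadamard space:
$$\begin{aligned}y_{n+1}&=\gamma_nx_n\oplus(1-\gamma_n)Tx_n,\\ x_{n+1}&=\alpha_nf(x_n)\oplus(1-\alpha_n)T\big(\beta_nx_n\oplus(1-\beta_n)y_{n+1}\big).\end{aligned}\tag{1}$$
Theorem 3.1 of [19] assumes that $T$ is nonexpansive, that its fixed point set $F(T)$ is nonempty, and that $f$ is a contraction. It asserts strong convergence to the unique point of
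$$\Omega=\{q\in F(T):q=P_{F(T)}f(q)\}=\{q\in F(T):\langle\overrightarrow{qf(q)},\overrightarrow{pq}\rangle\ge0\ \ \forall p\in F(T)\}.$$

For $\alpha_n,\beta_n,\gamma_n\in[0,1]$, put $\lambda_n=(1-\beta_n)(1-\gamma_n)$ and $\delta_n=\lambda_n(1-\lambda_n)$. We use the following conditions:

- **(C1)** $\alpha_n\to0$;
- **(C2)** $\sum_n\alpha_n=\infty$;
- **(C3)** $\liminf_n\sum_{k=n}^{n+\ell-1}\delta_k>0$ for some integer $\ell\ge1$.

In [19], the condition $\limsup_n\gamma_n(1-\gamma_n)(1-\beta_n)>0$ stands in place of (C3). That condition is not sufficient (Proposition 3.5). With the upper limit replaced by a lower limit it implies (C3), since $\delta_n\ge\gamma_n(1-\gamma_n)(1-\beta_n)$.

Later work on viscosity and Halpern-type methods in geodesic spaces covers generalized contractions, alternating schemes and rates [6, 7, 14], still in the presence of fixed points. A merely nonexpansive $f$ leads to the hierarchical problem of Moudafi and Maingé [17]. Convergence theorems for explicit hierarchical methods typically need an assumption on the generated sequence, an error bound, or a related summability condition [4, 16].

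For a single mapping without fixed points, one has the Denjoy–Wolff theory [2, 9, 10, 18]. The result closest to ours is Reich's theorem [20] that the iterates of a fixed point free averaged mapping of the Hilbert ball converge to a boundary point. Without averaging this fails [22]. These results do not cover (1), where $f$ may push away from the boundary point of $T$ with weights that are not summable.

**Question 1.1.** *Does (1) still converge when $T$ has no fixed point, or when $f$ is only nonexpansive?*

We answer this under (C1)–(C3). If $C$ is Gromov hyperbolic and $F(T)=\emptyset$, the iterates converge to one boundary point for all nonexpansive $f$ (Theorem 3.1). If $C$ is CAT($\kappa$) with $\kappa<0$, we determine their behaviour for every pair of nonexpansive mappings (Theorem 3.3). Both results fail in the Euclidean plane (Corollary 3.4). The corrected theorem of [19], in every Hadamard space, is part of Theorem 3.2.

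Section 2 collects the geometric tools. Section 3 contains the convergence theorems and their sharpness, and Section 4 treats equilibrium problems.

## 2. Preliminaries

A nonempty closed convex subset of a Hadamard space is again a Hadamard space, so we regard $C$ as the whole space. We write $[x,y]$ for the geodesic segment, fix $o\in C$, and put $|x|=d(o,x)$. Quasilinearization is defined by
$$2\langle\overrightarrow{xy},\overrightarrow{uv}\rangle=d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v).$$

**Lemma 2.1** ([3, 5, 23]). *Let $z=(1-t)x\oplus ty$ and $z'=(1-t)x'\oplus ty'$, where $t\in[0,1]$. Then:*

(a) $d^2(z,p)\le(1-t)d^2(x,p)+td^2(y,p)-t(1-t)d^2(x,y)$;

(b) $d(z,z')\le(1-t)d(x,x')+td(y,y')$;

(c) $d^2(z,z')\le(1-t)d^2(x,x')+td^2(y,y')-t(1-t)\big(d(x,y)-d(x',y')\big)^2$;

(d) $\langle\overrightarrow{xy},\overrightarrow{uv}\rangle\le d(x,y)d(u,v)$;

(e) *the projection $P_E$ onto a nonempty closed convex set $E$ is nonexpansive, and $d^2(u,y)\ge d^2(u,P_Eu)+d^2(P_Eu,y)$ for $y\in E$.*

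A bounded sequence $\{x_n\}$ *$\Delta$-converges* to $x$ if, for every subsequence, $x$ is the unique minimizer of $\limsup_jd(x_{n_j},\cdot)$.

**Lemma 2.2** ([12, 13]). *Let $T:C\to C$ be nonexpansive. Then $F(T)$ is closed and convex, and it meets every nonempty bounded closed convex $T$-invariant set. Every bounded sequence $\{x_n\}$ has a $\Delta$-convergent subsequence, whose limit lies in $F(T)$ if $d(x_n,Tx_n)\to0$.*

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For any sequence $\{p_k\}$ in $C$, we call
$$b(x)=\lim_{\mathcal U}\big(d(x,p_k)-|p_k|\big)$$
its *metric functional*. It is convex and $1$-Lipschitz, and $b(o)=0$. Constant sequences give the functions $d(\cdot,p)-|p|$. The next lemma is a constrained version of Wolff's classical construction; compare [2, 8].

**Lemma 2.3.** *Let $E\ni o$ be closed and convex, and let $g:C\to C$ be nonexpansive. If $P_Eg$ has no fixed point, there are $p_k\in E$ with $|p_k|=k$ whose metric functional satisfies $b\circ g\le b$.*

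*Proof.* Let $E_k=\{x\in E:|x|\le k\}$, and let $p=p_k$ be a fixed point of $P_{E_k}g$. If $|p|<k$, then $p$ minimizes the convex function $d(gp,\cdot)$ on $E$ locally, hence globally, which is excluded. So $|p|=k$.

Put $e=d(p,gp)$. Lemma 2.1(e) gives $|gp|^2\ge e^2+k^2$. Together with $\langle\overrightarrow{p\,gp},\overrightarrow{oy}\rangle\le e|y|$, this yields
$$d^2(p,y)\le d^2(gp,y)+2e|y|-e^2\le d^2(gp,y)+|y|^2.$$
Thus $d^2(gx,p_k)\le d^2(x,p_k)+|gx|^2$, and so $\limsup_k\big(d(gx,p_k)-d(x,p_k)\big)\le0$. □

Let $(x|y)_p=\frac12\big(d(x,p)+d(y,p)-d(x,y)\big)$. The space $C$ is *Gromov hyperbolic* if, for some $\theta\ge1$ and all $x,y,z,p$,
$$(x|y)_p\ge\min\{(x|z)_p,(y|z)_p\}-\theta.$$
Every metric functional $\varphi$ then satisfies
$$d(x,y)+\varphi(z)\le\max\{d(x,z)+\varphi(y),\ d(y,z)+\varphi(x)\}+2\theta.\tag{2}$$
Put
$$\Psi_\varphi(a,x)=d(a,x)+\varphi(x)-\varphi(a).$$
This quantity is nonnegative and satisfies the triangle inequality.

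Part (c) of the next lemma is a form of the Morse lemma. Part (d) shows that a viscosity step is, up to a small error, a step towards $o$.

**Lemma 2.4.** *Let $C$ be Gromov hyperbolic and let $\varphi$ be a metric functional.*

(a) *If $z\in[x,y]$, then $\varphi(z)\le\max\{\varphi(x)-d(x,z),\ \varphi(y)-d(y,z)\}+2\theta$.*

(b) $\Psi_\varphi(a,y)\le\max\{\Psi_\varphi(a,x)-2(\varphi(x)-\varphi(y)),\ \Psi_\varphi(x,y)\}+2\theta$.

(c) *Let $D\ge0$. If $\varphi(z_{i+1})\le\varphi(z_i)-\theta$ and $\Psi_\varphi(z_i,z_{i+1})\le D$ for $0\le i<j$, then $\Psi_\varphi(z_0,z_j)\le D+2\theta$.*

(d) *For $v,w\in C$ and $0\le\alpha\le\frac12$, there is $s\in[0,2\alpha]$ such that*
$$d\big(\alpha v\oplus(1-\alpha)w,\ so\oplus(1-s)w\big)\le\alpha\big((|v|-|w|)^++6\theta\big).$$

*Proof.* Part (a) is (2), and (b) is (2) applied to the triple $(a,y,x)$. Part (c) follows from (b) by induction.

For (d), let $m$ be the midpoint of $[v,w]$. By (a), $|m|+d(m,w)\le\max\{|v|,|w|\}+2\theta$. Hence $(o|w)_m\le\frac12(|v|-|w|)^++\theta$. Choose $u\in[o,w]$ with
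$$|m|-|u|=d(w,m)-d(w,u)=(o|w)_m.$$
Applying (a) to $d(\cdot,m)$ gives $d(u,m)\le(o|w)_m+2\theta$. By Lemma 2.1(b), the point $\alpha v\oplus(1-\alpha)w=2\alpha m\oplus(1-2\alpha)w$ lies within $2\alpha\,d(u,m)$ of $2\alpha u\oplus(1-2\alpha)w$, which has the required form. □

A sequence $\{z_n\}$ *converges to $\xi\in\partial C$* if $|z_n|\to\infty$ and the unit speed geodesics $[o,z_n]$ converge, uniformly on bounded intervals, to the ray representing $\xi$. This is convergence in the cone topology [5, II.8].

For the metric functional $b$ of a sequence $\{p_k\}$, put
$$G(x)=\tfrac12\big(|x|-b(x)\big)=\lim_{\mathcal U}(x|p_k)_o.$$
Then $G$ is $1$-Lipschitz and $\max\{0,-b(x)\}\le G(x)\le|x|$. In a Gromov hyperbolic space,
$$(x|y)_o\ge\min\{G(x),G(y)\}-\theta,\qquad G(x)\ge\min\{G(y),(x|y)_o\}-\theta.\tag{3}$$

**Lemma 2.5.** *If $C$ is Gromov hyperbolic and $G(z_n)\to\infty$, then $\{z_n\}$ converges to a point $\xi\in\partial C$ depending only on $b$. A closed convex set containing $o$ and all $p_k$ contains the ray from $o$ to $\xi$.*

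*Proof.* By (3), $(z_n|z_m)_o\to\infty$. By hyperbolicity, the points of $[o,z_n]$ and $[o,z_m]$ at distance $t=(z_n|z_m)_o$ from $o$ are at most $4\theta$ apart. By convexity, those at distance $s\le t$ are at most $4\theta s/t$ apart. Completeness gives the limit ray, and interlacing two such sequences shows that it is always the same.

Finally, choose $k(n)$ with $(z_n|p_{k(n)})_o\to\infty$. The same estimate shows that the geodesics $[o,p_{k(n)}]$ converge to this ray. □

CAT($\kappa$) spaces with $\kappa<0$ are Gromov hyperbolic [5, III.H.1]. After rescaling to $\kappa=-1$, comparison with the hyperbolic plane shows that the midpoint $m$ of $[x,y]$ satisfies
$$2\cosh\tfrac{d(x,y)}2\,\cosh d(m,p)\le\cosh d(x,p)+\cosh d(y,p).\tag{4}$$

## 3. Main Results

Throughout this section, $T,f:C\to C$ are nonexpansive and $\{x_n\}$ is generated by (1) from an arbitrary $x_0\in C$. Put
$$U_nx=T\big((1-\lambda_n)x\oplus\lambda_nTx\big),\qquad r(x)=d(x,Tx).$$
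Then (1) reads
$$x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)w_n,\qquad w_n=U_nx_n.$$
Both $U_n$ and the map $x_n\mapsto x_{n+1}$ are nonexpansive.

For $z\in[x,Tx]$ we have $r(Tz)\le r(z)\le d(z,Tx)+d(x,z)=r(x)$. Writing $r_n=r(x_n)$ and $e_n=d(f(x_n),w_n)$, we obtain
$$r(U_nx)\le r(x),\quad d(x,U_nx)\le2r(x),\quad d(x_{n+1},w_n)=\alpha_ne_n,\quad r_{n+1}\le r_n+2\alpha_ne_n.\tag{5}$$
Under (C1) and (C3) we may discard finitely many indices and assume that, for some $c>0$ and all $n$,
$$\alpha_n\le\tfrac14,\qquad \sum_{k=n}^{n+\ell-1}\delta_k\ge c.\tag{6}$$

**Theorem 3.1.** *Let $C$ be a Gromov hyperbolic Hadamard space, and let $T:C\to C$ be nonexpansive with $F(T)=\emptyset$. There is $\xi\in\partial C$ such that the sequence (1) converges to $\xi$ for every nonexpansive $f:C\to C$, every $x_0\in C$, and all parameters satisfying (C1) and (C3).*

*Proof.* Take $b$ from Lemma 2.3 with $E=C$ and $g=T$. Then $b\circ T\le b$, and $b\circ U_n\le b$ by convexity. By Lemma 2.5, it suffices to show that $G(x_n)\to\infty$.

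**Step 1.** *For each $R>0$ there is $\eta(R)>0$ such that $G(x)\le R$ implies $r(x)>\eta(R)$.*

Otherwise there are $z_k$ with $G(z_k)\le R$ and $r(z_k)\to0$. Their metric functional $b'$ satisfies $b'\circ T\le b'$. Hence $Z=\{b\le0\}\cap\{b'\le0\}$ is closed, convex and $T$-invariant, and it contains $o$.

For $v\in Z$ we have $G(v)\ge|v|/2$ and $\lim_{\mathcal U}(v|z_k)_o\ge|v|/2$. So (3) gives $|v|\le2(R+\theta)$. By Lemma 2.2, $T$ has a fixed point, a contradiction.

**Step 2.** *Given $M,\varepsilon,H>0$, there is an integer $K\ge1$ such that, for all $n$ and all $v_0$ with $r(v_0)\le M$, the points $v_{i+1}=U_{n+i}v_i$ satisfy*
$$r(v_K)\le\varepsilon\qquad\text{or}\qquad b(v_K)\le b(v_0)-H.$$

Choose an integer $k$ with $k\varepsilon/4\ge H+5\theta$, and put $L=8kM+3\theta$. Let $K\ge k$ be a multiple of $\ell$ with $Kc\varepsilon^2>4\ell L^2$.

Let $P$ be the projection onto the closed ball of radius $L$ about $v_0$, and let $y$ be a fixed point of $PT$. Since $t=r(y)>0$, the point $Ty$ lies outside the ball. Thus $y\in[v_0,Ty]$ and $d(v_0,y)=L$.

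Suppose first that $t\le\varepsilon/2$. Put $v'_0=y$ and $v'_{i+1}=U_{n+i}v'_i$. If $r(v_K)>\varepsilon$, then (5) gives $r(v_i)-r(v'_i)\ge\varepsilon/2$ for all $i\le K$. By Lemma 2.1(c),
$$d^2(v_K,v'_K)\le L^2-\frac{\varepsilon^2}4\sum_{i<K}\delta_{n+i}<0,$$
which is impossible. So $r(v_K)\le\varepsilon$.

Now suppose that $t>\varepsilon/2$. Convexity of $d(Tx,\cdot)$ on $[v_0,Ty]$ gives
$$(L+t)\,d(Tx,y)\le t\,d(Tx,v_0)+L\,d(x,y)\qquad(x\in C).$$
If $d(Tx,v_0)\le L/4$, then $d(Tx,y)-d(Tx,v_0)\ge L/2$, and hence $d(Tx,y)\le d(x,y)-t/2$. For $i<k$, both $Tv_i$ and $v_{i+1}$ lie within $2kM\le L/4$ of $v_0$. Applying the last inequality to both uses of $T$ in $U_{n+i}$ gives $d(v_{i+1},y)\le d(v_i,y)-\varepsilon/4$. Therefore
$$d(v_k,y)\le L-H-5\theta.$$

Since $b(Ty)\le b(y)$, convexity gives $b\ge b(y)$ on $[v_0,y]$. Apply Lemma 2.4(a) to the point of this segment at distance $3\theta$ from $y$:
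$$b(y)\le\max\{b(v_0)-L+3\theta,\ b(y)-3\theta\}+2\theta.$$
Thus $b(y)\le b(v_0)-L+5\theta$. It follows that $b(v_K)\le b(v_k)\le b(y)+d(v_k,y)\le b(v_0)-H$.

**Step 3.** *We may assume that $\{r_n\}$ is bounded.*

We have $|f(x_n)|-|w_n|\le|f(o)|+2r_n$. Lemma 2.4(d) therefore gives points $u_n$ with
$$u_n=s_no\oplus(1-s_n)w_n,\quad 0\le s_n\le2\alpha_n,\quad d(x_{n+1},u_n)\le\varepsilon_n:=\alpha_n\big(|f(o)|+6\theta+2r_n\big).\tag{7}$$
For every $p\in C$, Lemma 2.4(a) on $[x_k,Tx_k]$ gives
$$d(w_k,p)\le d(x_k,p)+2r(p)+2\theta-\delta_kr_k.$$
Write $\Psi=\Psi_{|\cdot|}$ and $A=2r(o)+2\theta+1$. As $u_k\in[o,w_k]$, we have $|u_k|\le|w_k|$ and $\Psi(a,u_k)\le\Psi(a,w_k)$. Hence, whenever $\varepsilon_k\le1$,
$$|x_{k+1}|\le|x_k|+A-\delta_kr_k,\tag{8}$$
$$\Psi(a,x_{k+1})\le\Psi(a,x_k)+2r(a)+2A-\delta_kr_k\qquad(a\in C).\tag{9}$$

Define successively
$$M_1=\max\{r(o),(\ell A+1)/c\},\quad B=2M_1+2A,\quad M_2=\ell B/c,\quad J=\lceil\ell B+\theta\rceil,$$
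$$D=B+J\ell(2M_2+2A)+2\theta,\qquad M=D+(J+1)\ell B+M_1+2\theta.$$
Choose $N$ such that $\alpha_n(|f(o)|+6\theta+2M)\le1$ for $n\ge N$. Two orbits of the scheme stay a bounded distance apart and $G$ is Lipschitz, so we may assume that $x_N=o$. We claim that then $r_n\le M$ for all $n\ge N$.

Suppose that $n>N$ is the first index with $r_n>M$. Then (8) and (9) hold for $N\le k<n$. Let $m$ be the last index in $[N,n)$ with $r_m\le M_1$. Put $a=x_m$ and $\psi_k=\Psi(a,x_k)$. Then
$$\psi_{k+1}\le\psi_k+B-\delta_kr_k\quad(m\le k<n),\qquad \psi_{m+1}\le D.$$
Let $k$ be the last index in $(m,n]$ with $\psi_k\le D$, and suppose that $n-k\ge(J+1)\ell$.

If $r_i\ge M_2$ for all $i\in[k,k+\ell)$, then $\psi_{k+\ell}\le\psi_k$, contrary to the choice of $k$. So $r_i<M_2$ for some such $i$. Put $j=i+J\ell<n$. Since $r_{i'}>M_1$ for $m<i'<n$, (8) and (9) give
$$\psi_i\le D+\ell B,\qquad |x_i|-|x_j|\ge J,\qquad \Psi(x_i,x_j)\le J\ell(2M_2+2A).$$
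Lemma 2.4(b) now gives $\psi_j\le D$, again contrary to the choice of $k$.

Hence $n-k<(J+1)\ell$, and $\psi_n\le D+(J+1)\ell B$. By (2),
$$r_n+|a|\le\max\{d(x_n,a)+|Tx_n|,\ d(Tx_n,a)+|x_n|\}+2\theta\le d(x_n,a)+|x_n|+M_1+2\theta.$$
Thus $r_n\le\psi_n+M_1+2\theta\le M$, which proves the claim. In particular, $\varepsilon_n\to0$.

**Step 4.** *For each $R>0$, the set $\{x_n:G(x_n)\le R\}$ is bounded.*

Put $R'=R+2M+2\theta$. If $n\ge N$ and $G(x_n)\le R'$, then $b(w_n)\ge-R'-2M$. By Lemma 2.4(a), the value of $b$ at the midpoint of $[o,w_n]$ is at most $b(w_n)-|w_n|/2+R'+2M+2\theta$. By convexity,
$$b(u_n)\le b(w_n)-s_n|w_n|+2s_n(R'+2M+2\theta).$$
Moreover $s_n|w_n|=d(u_n,w_n)\ge\alpha_ne_n-\varepsilon_n$. So for large $n$ with $G(x_n)\le R'$,
$$b(x_{n+1})\le b(x_n)-\alpha_ne_n+o(1),\qquad \Psi_b(x_n,x_{n+1})\le2M+1.\tag{10}$$

Take $K$ from Step 2 with $\varepsilon=\eta(R'+2\theta)$ and $H=3\theta$. We claim that, for large $n$,
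$$G(x_k)\le R'\text{ for all }k\in[n,n+K]\quad\Longrightarrow\quad b(x_{n+K})\le b(x_n)-\theta.\tag{11}$$
If $\sum_{k=n}^{n+K-1}\alpha_ke_k\ge2\theta$, this follows from (10). Otherwise $v=U_{n+K-1}\cdots U_nx_n$ lies within $2\theta$ of $x_{n+K}$. Then $r(v)>\varepsilon$ by Step 1, so $b(v)\le b(x_n)-3\theta$ by Step 2. This proves (11).

Since $b\ge-G$, (11) shows that $G(x_m)>R'$ for infinitely many $m$. Let $n$ be large with $G(x_n)\le R$. Let $m<n$ be the last index with $G(x_m)>R'$, so that $m$ is also large, and put $a=x_{m+1}$. Convexity of $b$ gives $G(u_m)\ge(1-s_m)G(w_m)$. Therefore
$$G(a)\ge(1-2\alpha_m)(R'-2M)-\varepsilon_m>R+\theta,$$
and (3) forces $(a|x_n)_o\le R+\theta$.

By (10) and (11), Lemma 2.4(c) applies to $x_{m+1},x_{m+1+K},\dots$, as long as the indices do not exceed $n$. Using (10) for the remaining steps, we get
$$\Psi_b(a,x_n)\le2K(2M+1)+2\theta.$$
The identity
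$$(a|x_n)_o=G(a)+|x_n|-G(x_n)-\tfrac12\Psi_b(a,x_n)$$
now yields $|x_n|\le R+K(2M+1)+\theta$.

**Step 5.** *$G(x_n)\to\infty$.*

Suppose that $G(x_n)\le R$ for all $n$ in an infinite set $I$. Take $K$ from Step 2 with $\varepsilon=\eta(R+1)$ and $H=\theta$, and fix an integer $j\ge1$.

By Step 4, $\{x_n:n\in I\}$ is bounded. By (7), $|x_{k+1}|\ge|x_k|/2-M-1$ for $k\ge N$. So the points $x_k$ with $n-jK\le k\le n$ are bounded uniformly in large $n\in I$, and
$$\sum_{k=n-jK}^{n-1}\alpha_ke_k\to0\qquad(n\to\infty,\ n\in I).$$
For a large $n\in I$, put $v_0=x_{n-jK}$ and $v_{i+1}=U_{n-jK+i}v_i$. Then $d(v_{jK},x_n)\le1$, so $G(v_{jK})\le R+1$. By Step 1 and (5), $\varepsilon<r(v_i)\le M$ for all $i\le jK$.

By Step 2, $b$ drops by at least $\theta$ over each block of $K$ steps. Each block moves the point by at most $2KM$, so Lemma 2.4(c) gives $\Psi_b(v_0,v_{jK})\le2KM+2\theta$. Consequently
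$$G(v_0)\le G(v_{jK})+\tfrac12\Psi_b(v_0,v_{jK})\le R+1+KM+\theta,\qquad |v_0|\ge b(v_0)\ge j\theta-R-1.$$
The first bound does not depend on $j$, and $v_0$ is a term of $\{x_n\}$. Letting $j\to\infty$ contradicts Step 4. □

We turn to the case in which the variational inequality has a solution.

**Theorem 3.2.** *Let $C$ be a Hadamard space, let $T,f:C\to C$ be nonexpansive, let $q\in\Omega$, and assume (C1)–(C3). Then $x_n\to q$ strongly if either*

(a) *$f$ is a contraction, or*

(b) *$C$ is CAT($\kappa$) for some $\kappa<0$ and $f(q)\ne q$.*

*Proof.* Put $Q(y)=d^2(y,q)+d^2(y,f(y))-d^2(f(y),q)$. This function is continuous, and $Q(q)=0$.

**Step 1.** *If $\{z_k\}$ is bounded, $r(z_k)\to0$ and $\limsup_kQ(z_k)\le0$, then $z_k\to q$.*

Otherwise we may assume that $d(z_k,q)\to t>0$. The metric ultrapower $C^*$ of $C$ is a Hadamard space containing $C$ as a closed convex subset [5, I.5 and II.3]. The mappings extend to $C^*$ with the same Lipschitz constants, and in case (b), after rescaling, (4) passes to $C^*$.

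Let $F^*$ be the fixed point set of $T$ in $C^*$, and let $\pi:C^*\to C$ be the projection. For $z\in F^*$ we have $d(z,T\pi z)\le d(z,\pi z)$, so $\pi z\in F(T)$. Put $u=f(q)$. Since $d(u,\pi z)\le d(u,z)$, it follows that $P_{F^*}u=P_{F(T)}u=q$. (This replaces the usual argument with Browder's path, as in [21].)

Let $y\in F^*$ be the class of $\{z_k\}$, and put $v=f(y)$, $h=d(q,u)$ and $h'=d(y,v)$. Lemma 2.1(e) and $Q(y)\le0$ give
$$d^2(u,y)\ge h^2+t^2,\qquad d^2(v,q)\ge h'^2+t^2.\tag{12}$$
Hence $t^2\le\langle\overrightarrow{qy},\overrightarrow{uv}\rangle\le t\,d(u,v)\le t^2$. This is impossible in case (a).

In case (b), it shows that $d(u,v)=t$ and that equality holds in (12). Then $\frac12(h^2+h'^2)=\langle\overrightarrow{qu},\overrightarrow{yv}\rangle\le hh'$, so $h'=h>0$. Thus $d(u,y)=d(q,v)=L$, where $L=\sqrt{h^2+t^2}$. Comparing power series gives
$$\cosh h+\cosh t<1+\cosh L=2\cosh^2(L/2).$$
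By (4), the midpoint of $[q,v]$ is at distance less than $L/2$ from both $u$ and $y$, a contradiction.

**Step 2.** Split the indices into consecutive blocks $[n_j,n_{j+1})$ on which $\sum\alpha_n\in[1,2]$. Let $\Phi_j$ be the nonexpansive map obtained by running the scheme through block $j$.

Fix $\varepsilon>0$. Consider any orbit $z_n$, $n_j\le n\le n_{j+1}$, with $d(z_{n_j},q)\le\varepsilon$, and put $t_n=d(z_n,q)$. All estimates below are uniform over these orbits, and $o(1)$ refers to $j\to\infty$.

Since $t_{n+1}\le t_n+\alpha_nd(q,f(q))$, the orbits lie in a fixed bounded set. Two applications of Lemma 2.1(a), together with (5), give a constant $M$ such that
$$t_{n+1}^2\le t_n^2-\tfrac12\delta_nr(z_n)^2-\alpha_nQ(z_n)+M\alpha_n\big(r(z_n)+\alpha_n\big).\tag{13}$$
In particular, the sum of $\delta_nr(z_n)^2$ over a block is bounded independently of $j$.

Let $\sigma>0$ and let $j$ be large. If $n\ge n_j+\ell$ and $r(z_n)>2\sigma$, then (5) and (6) give $\sum_{k=n-\ell}^{n-1}\delta_kr(z_k)^2\ge c\sigma^2$. So only a bounded number of indices in the block have $r(z_n)>2\sigma$, and the sum of $\alpha_n$ over them is $o(1)$.

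By Step 1, on our bounded set the negative part of $Q(z)$ tends to zero with $r(z)$. Also by Step 1, there is $c'>0$ such that $Q(z)\ge c'$ there whenever $r(z)$ is small and $d(z,q)\ge\varepsilon/2$. Summing (13), we obtain
$$t_n^2\le t_m^2+o(1)\qquad(n_j\le m\le n\le n_{j+1}).$$
If $t_n\ge\varepsilon/2$ throughout the block, we also obtain $t_{n_{j+1}}^2\le\varepsilon^2-c'+o(1)$.

Hence there is $\varepsilon'<\varepsilon$ such that, for large $j$, all these orbits stay within $2\varepsilon$ of $q$ and end within $\varepsilon'$ of $q$. If $d(x,q)>\varepsilon$, comparison with the point of $[q,x]$ at distance $\varepsilon$ from $q$ gives
$$d(\Phi_jx,q)\le d(x,q)-(\varepsilon-\varepsilon').$$
So $d(x_{n_j},q)\le\varepsilon$ for all large $j$, and $\limsup_nd(x_n,q)\le2\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to q$. □

**Theorem 3.3.** *Let $C$ be a complete CAT($\kappa$) space with $\kappa<0$, let $T,f:C\to C$ be any nonexpansive mappings, and assume (C1)–(C3).*

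(a) *If $F(T)\cap F(f)\ne\emptyset$, then $\{x_n\}$ $\Delta$-converges to a point of $F(T)\cap F(f)$.*

(b) *If $F(T)\cap F(f)=\emptyset$ and $\Omega\ne\emptyset$, then $\Omega$ is a singleton and $\{x_n\}$ converges strongly to its point.*

(c) *If $\Omega=\emptyset$, then $\{x_n\}$ converges to a point $\xi\in\partial C$ depending only on $T$ and $f$. If $F(T)\ne\emptyset$, then $\xi$ is represented by a ray in $F(T)$.*

*Proof.* Part (b) follows from Theorem 3.2. Part (c) with $F(T)=\emptyset$ is Theorem 3.1. For the other cases we use the following observation.

Suppose that $\psi:[0,\infty)\to[0,\infty)$ is convex, vanishes exactly at $0$, and satisfies
$$\sum_n\big(\delta_n\psi(r_n)+\alpha_n\psi(e_n)\big)<\infty.\tag{14}$$
We claim that $r_n\to0$, and that there are points $z_n=x_{m(n)}$, with $m(n)\ge n$, such that
$$d(z_n,f(z_n))\to0,\qquad d(z_n,p)\le d(x_n,p)+o(1)\quad(p\in F(T)).\tag{15}$$

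By convexity, $t\le C_\sigma\psi(t)$ for $t\ge\sigma>0$, where $C_\sigma=\sigma/\psi(\sigma)$. Hence $\alpha_ne_n\to0$. Among any $\ell$ consecutive indices there is one with $\delta_k\ge c/\ell$, so (14) and (5) give $r_n\to0$.

By (C2) and (14), there is a first index $m\ge n$ with $e_m\le\sigma$. It satisfies
$$\sum_{k=n}^{m-1}\alpha_ke_k\le C_\sigma\sum_{k\ge n}\alpha_k\psi(e_k).$$
Let $\sigma=\sigma_n$ tend to zero so slowly that the right side tends to zero. Then (15) follows, because $d(x_m,f(x_m))\le2r_m+e_m$ and $d(x_{k+1},p)\le d(x_k,p)+\alpha_ke_k$.

**Case 1: $F(T)\cap F(f)\ne\emptyset$.** For a common fixed point $p$, Lemma 2.1(a) gives
$$d^2(x_{n+1},p)\le d^2(x_n,p)-(1-\alpha_n)\big(\delta_nr_n^2+\alpha_ne_n^2\big).$$
So $\lim_nd(x_n,p)$ exists, and (14) holds with $\psi(t)=t^2$.

Let $\{x_{n_j}\}$ $\Delta$-converge to $x$. Then $x\in F(T)$. After passing to a further subsequence, $\{z_{n_j}\}$ $\Delta$-converges to a common fixed point $z$. By (15),
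$$\limsup_jd(z_{n_j},x)\le\limsup_jd(x_{n_j},x)\le\lim_nd(x_n,z)=\lim_jd(z_{n_j},z),$$
so $x=z$. Thus every $\Delta$-cluster point is a common fixed point.

For two distinct cluster points $x,x'$, each of the numbers $\lim_nd(x_n,x)$ and $\lim_nd(x_n,x')$ would be smaller than the other. So the cluster point is unique, and (a) follows from Lemma 2.2.

**Case 2: $F(T)\ne\emptyset$ and $\Omega=\emptyset$.** Rescale to $\kappa=-1$ and take $o\in F(T)$. Lemma 2.3, with $E=F(T)$ and $g=f$, gives $b\circ f\le b$. Also $b\circ T\le b$, because $p_k\in F(T)$.

Put $\psi(t)=\log\cosh(t/2)$. Taking $p=p_k$ in (4) and passing to the limit shows that the value of $b$ at the midpoint of $[x,y]$ is at most $\max\{b(x),b(y)\}-\psi(d(x,y))$. By convexity,
$$b\big((1-t)x\oplus ty\big)\le\max\{b(x),b(y)\}-t(1-t)\psi(d(x,y)).$$
It follows that $b(w_n)\le b(x_n)-\delta_n\psi(r_n)$, and then that
$$b(x_n)-b(x_{n+1})\ge(1-\alpha_n)\max\{\delta_n\psi(r_n),\ \alpha_n\psi(e_n)\}.$$

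Suppose that $\{x_n\}$ has a bounded subsequence. Then the nonincreasing sequence $\{b(x_n)\}$ is bounded below, so (14) holds. By (15) and Lemma 2.2, $T$ and $f$ have a common fixed point. This point lies in $\Omega$, a contradiction.

Therefore $|x_n|\to\infty$, and $G(x_n)\ge\frac12(|x_n|-b(x_0))\to\infty$. Lemma 2.5 completes the proof. □

The last two results show that the geometric hypothesis and (C3) are needed. A space is *proper* if its closed balls are compact, and *cocompact* if it is covered by the images of one compact set under its isometries.

**Corollary 3.4.** *A Gromov hyperbolic Hadamard space $C$ has the following property: for every nonexpansive $T$, every contraction $f$, every $x_0$ and all parameters satisfying (C1)–(C3), the sequence (1) converges in $C\cup\partial C$. Conversely, a proper cocompact Hadamard space with this property is Gromov hyperbolic.*

*Proof.* If $F(T)\ne\emptyset$, the contraction $P_{F(T)}f$ has a fixed point and Theorem 3.2(a) applies. Otherwise Theorem 3.1 applies.

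By the Flat Plane Theorem [5, III.H.1.5], a proper cocompact Hadamard space that is not Gromov hyperbolic contains an isometric copy of $\mathbb R^2$. We can compose mappings with the projection onto this plane, so a counterexample in $\mathbb R^2$ suffices.

Let $\varphi:\mathbb R\to\mathbb R$ be continuous, vanish on $(-\infty,1]$, and have slope $(-1)^j/2$ on $[j!,(j+1)!]$ for $j\ge1$. Take
$$T(s,t)=(s+1,t),\quad f(s,t)=(0,\varphi(s)),\quad \alpha_n=\tfrac1{n+2},\quad\beta_n=\gamma_n=\tfrac12,\quad x_0=(0,0).$$
By induction, $x_n=(s_n,t_n)$ with
$$s_n=\frac{5n}8,\qquad t_n=\frac1{n+1}\sum_{k<n}\varphi(s_k).$$
For $n=\lfloor8(j+1)!/5\rfloor$ we have $\varphi(s)=(-1)^js/2+O(j!)$ on $[0,s_n]$. Hence $t_n/s_n=(-1)^j/4+o(1)$. The sequence is unbounded and has no limiting direction. □

The next example uses resonance with a reflection, a device familiar from work on Halpern's iteration; compare [24].

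**Proposition 3.5.** *If $\{\beta_n\}$ and $\{\gamma_n\}$ violate (C3), there are $\alpha_n\in(0,1)$ satisfying (C1) and (C2) such that, for $C=\mathbb R$, $Tx=-x$ and $f\equiv1$, no sequence (1) converges to the fixed point $0$.*

*Proof.* Here $x_{n+1}=\alpha_n+(1-\alpha_n)\mu_nx_n$, where $\mu_n=2\lambda_n-1$ and $|\mu_n|\ge1-4\delta_n$. Choose disjoint intervals of indices $[m_j,n_j)$ whose lengths tend to infinity and on which $\sum\delta_k\to0$.

The products $\prod_{k<i<n_j}\mu_i$ have the same sign for all $k$ in a set $I_j$ containing at least half of $[m_j,n_j)$. Put $\alpha_k=1/(2\,\#I_j)$ for $k\in I_j$, and $\alpha_k=2^{-k-1}$ at all remaining indices. Then (C1) and (C2) hold. For some $\rho_j\in[-1,1]$,
$$x_{n_j}=\rho_jx_{m_j}+\sum_{k=m_j}^{n_j-1}\alpha_k\prod_{k<i<n_j}(1-\alpha_i)\mu_i.$$
Each product has modulus at least $\frac12-o(1)$, and the indices outside $I_j$ contribute $o(1)$. Hence $|x_{n_j}|+|x_{m_j}|\ge\frac14-o(1)$. □

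For example, take $\beta_n=\frac12$, and let $\gamma_n=\frac12$ if $n$ is a square and $\gamma_n=1-2^{-n-1}$ otherwise. Then $\limsup_n\gamma_n(1-\gamma_n)(1-\beta_n)=\frac18$, but (C3) fails. So [19, Theorem 3.1] is false as printed.

## 4. Applications

Let $g:C\times C\to\mathbb R$ be monotone, that is, $g(x,y)+g(y,x)\le0$. Its set of equilibrium points is
$$EP=\{x\in C:g(x,y)\ge0\ \ \forall y\in C\}.$$
Fix $\mu>0$, and assume that for every $x\in C$ there is a point $z=Jx$ with
$$g(z,y)+\mu\langle\overrightarrow{xz},\overrightarrow{zy}\rangle\ge0\qquad(y\in C).$$
This resolvent is studied in [11]. Adding the inequalities for $x$ and $x'$ gives $d^2(Jx,Jx')\le\langle\overrightarrow{xx'},\overrightarrow{Jx\,Jx'}\rangle$. So $J$ is single-valued and nonexpansive, and $F(J)=EP$.

Let $\{x_n\}$ be generated by (1) with $T=J$, and assume (C1)–(C3). Theorems 3.1 and 3.2 give the following.

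**Corollary 4.1.** *Let $C$ be Gromov hyperbolic and let $f$ be a contraction. If $EP\ne\emptyset$, then $\{x_n\}$ converges strongly to the point $q=P_{EP}f(q)$. If $EP=\emptyset$, it converges to a boundary point independent of $f$, $x_0$ and the sequences $\alpha_n,\beta_n,\gamma_n$.*

In negative curvature, the anchor can be a convex set.

**Corollary 4.2.** *Let $C$ be CAT($\kappa$) with $\kappa<0$, let $E\subset C$ be nonempty, closed, convex and disjoint from $EP$, and let $f=P_E$. If some equilibrium point is nearest to $E$, then it is unique and $\{x_n\}$ converges strongly to it. Otherwise $\{x_n\}$ converges to a boundary point.*

*Proof.* By Theorem 3.3, it suffices to show that $\Omega$ is the set of equilibrium points nearest to $E$. Any such point $q$ satisfies $q=P_{EP}P_Eq$.

Conversely, let $q\in\Omega$ and $u=P_Eq$. For $y\in EP$ and $v\in E$, Lemma 2.1(d) and (e) give
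$$d^2(y,v)\ge d^2(q,u)+\big(d(q,y)-d(u,v)\big)^2.$$
So $q$ is nearest to $E$. □

## 5. Conclusions

Under (C1)–(C3), the viscosity explicit midpoint method needs neither a fixed point nor a contraction in a complete CAT($\kappa$) space with $\kappa<0$: it always converges in one of the three senses of Theorem 3.3. When $T$ has no fixed point, Gromov hyperbolicity suffices for convergence to the boundary. We have not determined whether it also suffices when $F(T)\ne\emptyset$ and $\Omega=\emptyset$.
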